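# Robust Counterparts of Multistage Convex Chance Constraints: Polylogarithmic Factors Suffice and Constants Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to polylogarithmic factors, how much is lost when a multistage chance constraint is replaced by a robust constraint over a convex uncertainty set. The constraints need only be jointly convex in the uncertainties and the recourse decisions. Suppose that $N$ independent uncertainties with arbitrary distributions are revealed over $T$ stages, and that some policy is feasible with probability at least $1-\epsilon$, where $\epsilon\le 0.001$. We show that there is a polytope of probability at least $1-5\epsilon$ such that one nonanticipative policy is feasible at every point of it, after the polytope is shrunk toward a trimmed mean by a factor $O(\min\{T,\ln^2(N/\epsilon)\})$. For Gaussian uncertainties the factor is $O(\ln(N/\epsilon))$, and the same policy then protects against all sub-Gaussian distributions, however dependent. In contrast with the two-stage case, no constant factor suffices, even for Gaussian uncertainties or random signs. For skewed distributions the order $T$ is attained. The results concern existence and do not give an efficient algorithm.

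## 1 Introduction

Robust optimization treats a chance constraint by fixing a convex uncertainty set and requiring feasibility at each of its points (Ben-Tal and Nemirovski [4], Bertsimas and Sim [8]). Ben-Tal et al. [3] carried the approach to dynamic problems. Chen, Sim and Sun [10] combined linear decision rules with uncertainty sets built from forward and backward deviations, and obtained safe approximations of multistage chance constrained programs. Their theorem goes in one direction: a robust solution is feasible in the stochastic program. It leaves open whether robust optimization can come close to the best stochastic solution.

Two restrictions may cause a loss. The first is the decision rule, which has received much attention (Bertsimas et al. [7], Bertsimas and Goyal [5], Kuhn et al. [18], El Housni and Goyal [13]). The second is the convex uncertainty set, and it remains however rich the decision rules are. Bertsimas, Goyal and Sun [6] compare robust and stochastic solutions of multistage covering problems, with bounds that depend on the symmetry of the support. To our knowledge, no bound is available for general multistage convex constraints.

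With a single recourse stage the second restriction costs nothing. The scenarios that admit a feasible recourse already form a convex set, since one can average their recourse decisions. With several stages this argument fails. Writing a scenario as an average of good scenarios requires knowledge of its future, so the averaged decisions are anticipative.

The same obstacle affects distributional robustness. Van Handel [24], extending the comparison theorem of Talagrand [22], proved that every sub-Gaussian vector is dominated in convex order by a constant multiple of a Gaussian vector. Hua, Song and Tudose [16] used this to find large convex sets inside sums of large sets. These theorems apply to two-stage problems, but the couplings behind them look ahead. Multistage problems need causal couplings (Pflug and Pichler [21], Backhoff Veraguas et al. [1]).

Following Nemirovski and Shapiro [20], we measure conservatism by a change in the scale of the uncertainties. We obtain three results.

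1. For independent uncertainties with arbitrary distributions, and a risk level $\epsilon\le0.001$, every convex multistage chance constraint has a robust counterpart over a polytope that loses a factor $O(\min\{T,\ln^2(N/\epsilon)\})$ in scale and a factor 5 in risk. No monotonicity or sign pattern is assumed. Equality and conic constraints are allowed, and the number of constraints does not enter the bound.

2. For Gaussian uncertainties the factor is $O(\min\{T,\ln(N/\epsilon)\})$ with no loss in risk. One policy then serves every distribution whose linear combinations have forward deviations no larger than the Gaussian ones. Independence is not needed for these distributions.

3. The factor cannot be a constant. For every nondegenerate symmetric marginal with finite variance, some problems require a factor of order $(\ln T/\ln\ln T)^{1/4}$. For skewed two-point marginals, some problems require $T/12$.

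The uncertainty set and the policy depend on the problem, and we do not claim that they can be computed efficiently.

Section 2 states the main theorem. Section 3 builds a nonanticipative coupling, and Section 4 modifies it so that it uses only feasible scenarios. Section 5 extracts the uncertainty set. Section 6 treats dependent distributions with bounded deviations, Section 7 gives the lower bounds, and Section 8 concludes.

**Notations** A tilde marks a random quantity, and $C$ is a universal constant whose value may change. We write $\tilde v\preceq\tilde z$ if $\mathrm E f(\tilde v)\le \mathrm E f(\tilde z)$ for all convex $f$. The mean of a distribution $Q$ is $\operatorname{mean}(Q)$. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I$; see [11] for their standard properties.

## 2 Robust Formulation of a Multistage Chance Constraint

The vector of primitive uncertainties $\tilde z\in\Re^N$ is divided into $T$ consecutive blocks, and block $t$ is revealed at stage $t$. Thus $T=1$ is the two-stage model. Let $z^{[t]}$ denote the first $t$ blocks of $z$. A *policy* is a Borel map $y=(y_1,\dots,y_T)$ in which $y_t$ depends only on $z^{[t]}$. We consider

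$$\min\ \big\{c'x \;:\; x\in X,\ \ y \text{ a policy},\ \ \mathrm P\big((\tilde z,y(\tilde z))\in\mathcal C(x)\big)\ge1-\epsilon\big\}. \tag{1}$$

**Convex Recourse:** For each first stage decision $x$, the set $\mathcal C(x)$ is Borel and convex.

The set $X$ is arbitrary. The model includes the fixed recourse constraints of [10] under affine data perturbation, imposed as a joint chance constraint. All our results keep $x$ fixed and therefore preserve the objective value. We say that a policy is *feasible at* $z$ if $(z,y(z))\in\mathcal C(x)$.

A policy that is feasible throughout a set of probability $1-\epsilon$ is feasible in (1). Our main theorem is a converse.

**Theorem 1** *Let $\tilde z$ have independent components, let $0<\epsilon\le0.001$, and let $x$ be feasible in (1).*

**(a)** *There are a polytope $\mathcal U$ with $\mathrm P(\tilde z\in\mathcal U)\ge1-5\epsilon$, a point $\mu\in\mathcal U$, and a policy that is feasible at every point of $\mu+(\mathcal U-\mu)/\rho$, where*
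$$\rho\le C\min\{T,\ \ln^2(N/\epsilon)\}.$$
*The point $\mu$ is the mean of a product distribution whose marginals are at Kolmogorov distances from those of $\tilde z$ that sum to at most $5\epsilon$.*

**(b)** *Suppose that each $\tilde z_j$ takes finitely many values, each with probability at least $p_{\min}\ge4\epsilon$. Then one can take $\mu=\mathrm E\tilde z$ and*
$$\rho\le C\min\{T,\ \ln(N/\epsilon)\ln(e/p_{\min})\},$$
*and $\mathrm P(\tilde v\in\mathcal U)\ge1-\epsilon/25$ for every random vector $\tilde v\preceq\tilde z$.*

**Remark 1:** Part (a) assumes no moments, so the mean of $\tilde z$ need not exist. If $\tilde z_j$ has support of width $w_j>0$, as in [10], then $\sum_j|\mu_j-\mathrm E\tilde z_j|/w_j\le5\epsilon$.

**Remark 2:** Linear decision rules cannot give Theorem 1. Let $\tilde z$ consist of random signs, and require a matrix decision $Y$ to make $Y-zz'$ positive semidefinite with $\operatorname{tr}Y\le N$. The policy $Y=zz'$ is always feasible.

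Suppose that a linear rule with intercept $Y^0$ is feasible at $\tilde z/\rho$ with probability 0.99. It is feasible at both $\pm\tilde z/\rho$ on an event of probability 0.98. Since $\mathrm E(\theta'\tilde z)^4\le3$ for unit $\theta$, this event carries at least $3/4$ of the variance in every direction. Hence $Y^0$ is invertible, $\operatorname{tr}Y^0\le N$, and $\tilde z'(Y^0)^{-1}\tilde z\le\rho^2$ on the event. It follows that $\rho^2\ge\frac34\operatorname{tr}(Y^0)^{-1}\ge 3N/4$.

We first work in the following setting, to which Theorem 1 is reduced in Section 5.

**Finite Model, F:** The vector $\tilde\xi$ has a product distribution $P=P_1\times\dots\times P_N$ on a finite set $\Xi=\Xi_1\times\dots\times\Xi_N\subset\Re^N$, with mean $\mu$ and $P_j(s)\ge p_{\min}$ for all $s\in\Xi_j$. A set $A\subseteq\Xi$ and a number $0<\epsilon\le0.0011$ satisfy
$$P(A^c)\le\epsilon,\qquad P(A^c\mid\tilde\xi_j=s)\le1/4\quad\forall j,\ \forall s\in\Xi_j .$$

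A *kernel* on a set $\mathcal V\subseteq\Re^N$ assigns to each $v\in\mathcal V$ a distribution $K(v)$ on $\Xi$, in such a way that its marginal on the first $t$ blocks depends only on $v^{[t]}$. In other words, a kernel draws a random scenario while it reads $v$ stage by stage.

Suppose that a policy $y$ is feasible on $A$, and that $K$ is supported on $A$ with $\operatorname{mean}(K(v))=\mu+(v-\mu)/\rho$. Then

$$\hat y\big(\mu+(v-\mu)/\rho\big)=\sum_{g\in A}K(v)(g)\,y(g) \tag{2}$$

is nonanticipative. By convexity it is feasible throughout $\mu+(\mathcal V-\mu)/\rho$. Our task is to construct such a kernel on a large convex set.

## 3 A Nonanticipative Comparison

Suppose that $\tilde v=\mathrm E[\tilde\xi\mid\tilde v]$. The conditional distribution of $\tilde\xi$ has the right mean, but it is generally not a kernel. We show that a kernel achieves almost the same after a change of scale.

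We generate several scenarios together. Each carries the part of $\tilde v$ that cannot be predicted from its own past and the past of the scenarios with higher index. The information carried turns out to decay geometrically with the index. Subtracting a predictable part is the classical innovations device (see Duncan [12]), and the truncation below is a Calderón–Zygmund stopping rule. Information at successive scales also underlies the approaches to Talagrand's theorem of Liu [19] and Zadik [25].

Put $L=\ln(e/p_{\min})$ and $R=\lceil\log_5(11N/(\epsilon p_{\min}))\rceil$.

**Proposition 1** *Let $\rho_0$ be either $T$ or $12000LR$. Let $(\tilde v,\tilde\xi)$ be finitely supported, with $\tilde\xi\sim P$ and $\mathrm E[\tilde\xi\mid\tilde v]=\tilde v$. Then there are a kernel $K$ on the support of $\tilde v$, and distributions $\pi_j(v)$ on $\Xi_j$ that depend only on the blocks up to the one containing $j$, such that*

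$$v_j-\mu_j=\rho_0\big(\operatorname{mean}(K(v))_j-\mu_j\big)+\big(\operatorname{mean}(\pi_j(v))-\mu_j\big)\qquad\forall v,j, \tag{3}$$

$$\mathrm E K(\tilde v)=P,\qquad \mathrm E\,d(\tilde v)\le\epsilon,\qquad\text{where } d(v)=\frac1{p_{\min}}\sum_j\|\pi_j(v)-P_j\|_1 . \tag{4}$$

**Proof :** For $\rho_0=T$, choose a stage $t$ uniformly. Draw block $t$ from the conditional distribution of that block of $\tilde\xi$ given $\tilde v^{[t]}$, and draw the other blocks from $P$. With $\pi_j=P_j$, both (3) and (4) hold. We turn to the second value of $\rho_0$ and put $\kappa=1/(12000L)$.

*Construction.* We generate scenarios $\tilde g^1,\dots,\tilde g^R$ one coordinate at a time. Fix a coordinate $j$ in block $t$, write $p=P_j$, and suppress $j$ where possible.

Let $\phi$ be the conditional distribution of $\tilde\xi_j$ given $\tilde v^{[t]}$. Its mean is $\tilde v_j$. Let $\mathcal H^r$ be generated by the coordinates before $j$ of $\tilde g^r,\dots,\tilde g^R$, so that $\mathcal H^1\supseteq\dots\supseteq\mathcal H^R$. Put $\lambda^r=\mathrm E[\phi\mid\mathcal H^r]$. The earlier coordinates are generated from $\tilde v^{[t]}$ and fresh randomness. Therefore $\lambda^r$ is also the conditional distribution of $\tilde\xi_j$ given $\mathcal H^r$.

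Set $S^{R+1}=\Xi_j$. For $r=R,\dots,1$, let
$$\bar S^r=\{s\in S^{r+1}:\lambda^r(s)\le2p(s)\},$$
and put $S^r=\bar S^r$ if $\lambda^r(\bar S^r)\ge1/2$ and $S^r=\emptyset$ otherwise. Put $S^0=\emptyset$. These sets increase with $r$, and $S^r$ is $\mathcal H^r$-measurable. Define distributions $\pi^0,\dots,\pi^R$ by
$$\pi^r(s)=\begin{cases}\phi(S^r)\,\lambda^r(s)/\lambda^r(S^r)&\text{if } s\in S^r\\ \phi(s)&\text{otherwise,}\end{cases}$$
and let $u^r=\pi^{r-1}-\pi^r$.

Outside $S^r$ we have $u^r=0$, and on $S^r$ we have $u^r\ge-2\lambda^r\ge-4p$. Hence $p+\kappa u^r$ is a distribution. Draw $\tilde g^r_j$ from it, independently for $r=1,\dots,R$.

We have $\mathrm E[\pi^r\mid\mathcal H^r]=\lambda^r=\mathrm E[\pi^{r-1}\mid\mathcal H^r]$, so $\mathrm E[u^r\mid\mathcal H^r]=0$. Thus $\tilde g^r_j$ has distribution $P_j$ given the earlier coordinates of $\tilde g^r$, and $\tilde g^r\sim P$.

Let $K(v)$ be the average over $r$ of the distributions of $\tilde g^r$ given $\tilde v=v$, and let $\pi_j(v)=\mathrm E[\pi^R\mid\tilde v=v]$. Then $\mathrm EK(\tilde v)=P$. Since $\sum_ru^r=\phi-\pi^R$, equation (3) holds with $\rho_0=R/\kappa$. It remains to bound $\mathrm E\,d(\tilde v)$.

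*A measure of discrepancy.* For a vector $w$ indexed by $\Xi_j$, let
$$D(w)=\sum_s\min\{w(s)^2/p(s),\,|w(s)|\}.$$
The square root of each summand is concave and increasing in $|w(s)|$, and hence subadditive. Together with the Cauchy–Schwarz inequality this gives
$$D(w+w')\le2D(w)+2D(w'),\qquad D(\kappa w)\le\kappa D(w),\qquad D(w)\le\|w\|_1\le D(w)+\sqrt{D(w)}.$$
The function $h(a)=(1+a)\ln(1+a)-a$ lies between $\frac13\min\{a^2,|a|\}$ and $a^2$ for $a\ge-1$. It is at most $a\ln(1+a)$ for $a\ge0$. Consequently every distribution $\lambda$ on $\Xi_j$ satisfies

$$\tfrac13D(\lambda-p)\le \mathrm{KL}(\lambda\|p)\le L\,D(\lambda-p). \tag{5}$$

*Decay of information.* For $1\le r\le R$ define
$$k_r=\sum_j\mathrm E\,\mathrm{KL}(p+\kappa u^r\|p),\qquad I_r=\sum_{r'\ge r}k_{r'},\qquad b_r=\sum_j\mathrm E\,\phi(\Xi_j\setminus S^r),$$
and let $I_{R+1}=b_{R+1}=0$. Write $\tilde G=(\tilde g^r,\dots,\tilde g^R)$. Then

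$$\sum_j\mathrm E\,\mathrm{KL}(\lambda^r\|p)\le\sum_jI(\tilde\xi_j;\tilde G)\le I(\tilde\xi;\tilde G)\le I(\tilde v;\tilde G)\le I_r . \tag{6}$$

The first and third steps are data processing. The second uses the independence of the $\tilde\xi_j$. For the last step, bound $I(\tilde v;\tilde G)$ by the expected relative entropy of the distribution of $\tilde G$ given $\tilde v$ with respect to $P\times\dots\times P$. Apply the chain rule over $j$, and condition further on the past of all $R$ scenarios, which can only increase each term.

By construction,
$$\lambda^r(\Xi_j\setminus S^r)\le2\lambda^r(\Xi_j\setminus S^{r+1})+2\lambda^r\{s:\lambda^r(s)>2p(s)\},$$
and the last term is at most $4D(\lambda^r-p)$. Both $S^r$ and $S^{r+1}$ are $\mathcal H^r$-measurable, so $\lambda^r$ and $\phi$ give them the same expected mass. With (5) and (6) we obtain

$$b_r\le2b_{r+1}+12I_r . \tag{7}$$

Put $M_r=I_r+b_r$ for $r\ge1$, and $M_0=N$. Observe that
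$$\|\pi^r-\lambda^r\|_1\le2\phi(\Xi_j\setminus S^r)+2\lambda^r(\Xi_j\setminus S^r).$$
Therefore $\sum_j\mathrm ED(\pi^r-p)\le6I_r+8b_r\le8M_r$ for $r\ge1$. The bound $8M_r$ also holds for $r=0$. By (5),
$$k_r\le L\kappa\sum_j\mathrm ED(u^r)\le16L\kappa\,(M_{r-1}+M_r).$$
Combining this with (7) and $I_r=I_{r+1}+k_r$ gives
$$M_r\le13M_{r+1}+208L\kappa\,(M_{r-1}+M_r)\le13M_{r+1}+\tfrac1{54}(M_{r-1}+M_r).$$

If $M_{r+1}\le M_r/26$, this inequality yields $M_r\le M_{r-1}/26$. Since $M_{R+1}=0$, backward induction shows that $M_R\le26^{-R}N$. Finally,
$$p_{\min}\,\mathrm E\,d(\tilde v)\le\sum_j\mathrm E\|\pi^R-p\|_1\le8M_R+\sqrt{8NM_R}\le11N5^{-R}\le\epsilon\,p_{\min}.\qquad■$$

## 4 Restoring Feasibility

The kernel of Proposition 1 occasionally produces a scenario outside $A$. We cannot discard such scenarios, because (2) requires the mean to be exact. We instead divert a scenario when it is about to fail, and pass the resulting error to three new scenarios. The branching process so defined is subcritical.

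**Proposition 2** *Under Model F there is a function $\Psi\ge0$ on $\Xi$, with $\mathrm E_P\Psi\le36\epsilon$, that has the following property. If $K$ is a kernel on $\mathcal V$ with $\mathrm E_{K(v)}\Psi\le0.3$ for all $v\in\mathcal V$, then there is a kernel $K^*$ on $\mathcal V$, supported on $A$, such that*
$$\operatorname{mean}(K^*(v))-\mu=\tfrac1{51}\big(\operatorname{mean}(K(v))-\mu\big)\qquad\forall v\in\mathcal V.$$

**Proof :** For $g\in\Xi$, let $\tau(g)$ be the first $j$ for which $P(A\mid g_1,\dots,g_j)<1/2$. Let $f(g)=1$ if there is such a $j$. Otherwise put $f(g)=0$ and $\tau(g)=\infty$; in this case $g\in A$. Note that $\mathrm E_Pf\le2\epsilon$.

Call a product distribution $\nu$ *mild* if $\sum_j\sum_s(\nu_j(s)-P_j(s))^2/P_j(s)\le1$. Its density with respect to $P$ has second moment at most $e$, so
$$\mathrm E_\nu f\le\sqrt{2e\epsilon}\le0.078.$$

Call $\nu$ *pinned* if it is $P$ conditioned on the value of one coordinate $j$. In this case $\nu(\tau<j)\le2\epsilon$. Also $\nu(j\le\tau<\infty)\le2\nu(A^c)\le1/2$, because from coordinate $j$ on the conditional probabilities of $A$ under $\nu$ and $P$ agree.

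*Splitting a scenario.* For $f(g)=1$, let $Q_g=P(\,\cdot\mid A,g_1,\dots,g_{\tau-1})$, with marginals $Q_{g,j}$. Define three product distributions, using $P_j$ for every marginal that is not specified.

- $P^1_g$ fixes coordinate $j$ at $g_j$ for all $j>\tau$.
- $P^2_g$ fixes coordinate $\tau$ at $g_\tau$.
- $P^3_g$ has marginals $2P_j-Q_{g,j}$ for $j\ge\tau$.

On the coordinates $j\ge\tau$, the density of $Q_g$ with respect to $P$ is at most 2 and has variance at most 1. Its centered projections on single coordinates are orthogonal. Hence $P_g^3$ is a distribution and is mild. Checking each coordinate gives

$$g-\mu=\big(\operatorname{mean}(Q_g)-\mu\big)+\sum_{i=1}^3\big(\operatorname{mean}(P^i_g)-\mu\big). \tag{8}$$

*The function $\Psi$.* Let $(\mathcal T\psi)(g)=f(g)\sum_{i=1}^3\mathrm E_{P^i_g}\psi$. Let $\alpha_n$ and $\beta_n$ be the suprema of $\mathrm E_\nu\mathcal T^nf$ over mild and pinned $\nu$, respectively.

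Draw $g$ from $\nu$, condition on $\tau$ and $g_1,\dots,g_\tau$, and average $P^1_g$ over the remaining coordinates. The result is mild if $\nu$ is mild. If $\nu$ is pinned at $j$, the result is pinned when $\tau<j$ and equals $P$ when $\tau\ge j$. Therefore
$$\alpha_{n+1}\le0.078\,(2\alpha_n+\beta_n),\qquad\beta_{n+1}\le2\epsilon(\alpha_n+2\beta_n)+\tfrac12(2\alpha_n+\beta_n).$$
By induction, $\alpha_n\le\frac15(3/4)^n$ and $\beta_n\le(3/4)^n$. The same conditioning gives $\mathrm E_P\mathcal T^{n+1}f\le2\epsilon(2\alpha_n+\beta_n)$. The function $\Psi=\sum_{n\ge0}1.2^n\,\mathcal T^nf$ thus satisfies
$$\mathrm E_P\Psi\le36\epsilon\le0.04,\qquad f\le\Psi,\qquad\mathcal T\Psi\le\Psi/1.2 .$$

*Iteration.* Put $\theta=1.02$. With $\delta_g$ the point mass at $g$, define
$$K^A(v)=\mathrm E_{g\sim K(v)}\big[(1-f(g))\,\delta_g+f(g)\,Q_g\big],\qquad K'(v)=P+\theta\,\mathrm E_{g\sim K(v)}\Big[f(g)\sum_{i=1}^3(P^i_g-P)\Big].$$
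The first is supported on $A$. The second is a distribution because $3\theta\,\mathrm E_{K(v)}f\le0.918$.

Both are kernels. Indeed, the marginal of each bracket on the first $k$ coordinates is determined by $g_1,\dots,g_k$. This is clear when $\tau\le k$. When $\tau>k$, the two marginals are the point mass at $(g_1,\dots,g_k)$ and zero. Moreover,
$$\mathrm E_{K'(v)}\Psi\le0.04+\frac{1.02}{1.2}\,(0.3)\le0.3,$$
and by (8),
$$\operatorname{mean}(K)-\mu=\big(\operatorname{mean}(K^A)-\mu\big)+\theta^{-1}\big(\operatorname{mean}(K')-\mu\big).$$

We may therefore iterate, with $K_0=K$ and $K_{n+1}=K_n'$. The means are bounded and $\sum_n\theta^{-n}=51$, so $K^*=\frac1{51}\sum_n\theta^{-n}K_n^A$ has the required properties. ■

## 5 Construction of the Uncertainty Set

Proposition 1 handles one distribution of $\tilde v$ at a time. Duality turns it into a statement about every point of a convex set.

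**Proposition 3** *Assume Model F, and let $\rho=510000\,\rho_0$ with $\rho_0=\min\{T,12000LR\}$. There is a polytope $\mathcal U\ni\mu$ with $\mathrm P(\tilde v\in\mathcal U)\ge1-\epsilon/25$ for all $\tilde v\preceq\tilde\xi$, and a Borel kernel on $\mathcal U$ that is supported on $A$ and has mean $\mu+(v-\mu)/\rho$.*

**Proof :** Fix a finite set $\mathcal V$ with $\Xi\subseteq\mathcal V\subseteq\operatorname{conv}\Xi$. The pairs $(K,\pi)$ on $\mathcal V$ that are nonanticipative and satisfy (3) form a compact convex set. The loss
$$\ell(v)=\mathrm E_{K(v)}\Psi+d(v)$$
is convex and continuous in $(K,\pi)$.

Let $\Gamma$ be the polytope of distributions of $(\tilde v,\tilde\xi)$ on $\mathcal V\times\Xi$ with $\tilde\xi\sim P$ and $\mathrm E[\tilde\xi\mid\tilde v]=\tilde v$. The members of $\Gamma$ that give positive probability to every $v\in\mathcal V$ are dense in $\Gamma$. For each of them, Proposition 1 provides a pair with $\mathrm E\ell(\tilde v)\le\mathrm E_P\Psi+\epsilon\le37\epsilon$. By continuity and the minimax theorem, a single pair satisfies this bound on all of $\Gamma$.

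Maximizing $\mathrm E\ell(\tilde v)$ over $\Gamma$ is a linear program. Its dual gives numbers $h(g)$ and vectors $b(v)$ with
$$\mathrm E_Ph\le37\epsilon,\qquad h(g)\ge\ell(v)+b(v)'(g-v)\quad\forall g\in\Xi,\ v\in\mathcal V .$$
Taking $v=g$ shows that $h\ge0$. Round $h$ up to multiples of $\epsilon$. Then $\mathrm E_Ph\le38\epsilon$, and $h$ belongs to a finite family that does not depend on $\mathcal V$.

Let $\bar h$ be the convex envelope of $h$ on $\operatorname{conv}\Xi$. The dual constraints show that $\bar h\ge\ell$ on $\mathcal V$. Define the polytope
$$\mathcal U_h=\{v\in\operatorname{conv}\Xi:\bar h(v)\le1000\}.$$
It contains $\mu$. If $\tilde v\preceq\tilde\xi$, then $\tilde v\in\operatorname{conv}\Xi$ and $\mathrm E\bar h(\tilde v)\le38\epsilon$. Hence $\mathrm P(\tilde v\notin\mathcal U_h)\le\epsilon/25$.

For $v\in\mathcal V\cap\mathcal U_h$, put
$$\hat K(v)=P+10^{-4}\Big[K(v)-P+\frac1{\rho_0}\sum_j\big(\pi_j(v)-P_j\big)\times\prod_{i\ne j}P_i\Big].$$
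The sum over $j$ is bounded in absolute value by $d(v)P\le1000P$. Thus $\hat K$ is a kernel, and $\mathrm E_{\hat K(v)}\Psi\le1.1(0.04)+0.1\le0.3$. By (3), its mean is $\mu+10^{-4}(v-\mu)/\rho_0$. Proposition 2 now gives the required kernel on $\mathcal V\cap\mathcal U_h$.

Some $h$ in the finite family admits such a kernel on every finite subset of $\mathcal U_h$. Otherwise we could choose a bad finite subset for each $h$ and include all of them in $\mathcal V$, a contradiction. Fix this $h$ and put $\mathcal U=\mathcal U_h$. Each condition on the kernel is closed and involves at most two points of $\mathcal U$. By Tychonoff's theorem there is a kernel on all of $\mathcal U$.

For measurability, consider the pairs consisting of $v^{[t]}$ and a distribution of the first $t$ blocks from which the kernel can be completed. By backward induction and quantifier elimination, they form a semialgebraic set for each $t$. Semialgebraic selection [23] then gives a Borel kernel. ■

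We also use the following observation. If the marginals of two product distributions are at Kolmogorov distances $\delta_1,\dots,\delta_N$, then

$$\text{their probabilities of any convex Borel set differ by at most }2\textstyle\sum_j\delta_j. \tag{9}$$

To see this, exchange one marginal at a time and note that a line meets a convex set in an interval.

**Proof of Theorem 1 :** Let $A$ be the set on which the given policy is feasible. In part (b), Model F holds with $\tilde\xi=\tilde z$, because $\epsilon/p_{\min}\le1/4$. Proposition 3 and (2) give the result.

For part (a), let $M=\lceil50N/\epsilon\rceil$. For each $j$ and each $k\le M$, independently, evaluate the quantile function of $\tilde z_j$ at a uniform point of $((k-1)/M,k/M)$. Let $P^0$ be the product of the resulting empirical distributions. The expectation of $P^0$ is the distribution of $\tilde z$, so we may fix an outcome with $P^0(A^c)\le\epsilon$. Each marginal of $P^0$ is within Kolmogorov distance $1/M$ of that of $\tilde z$.

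Next, as long as some value of some coordinate has conditional failure probability above $1/4$, delete that value and condition on the remaining product set. The deleted slabs are disjoint, and more than a quarter of the mass of each lies in $A^c$. Their total $P^0$-mass $\omega$ is therefore at most $4\epsilon$. The final distribution $P$ has failure probability at most $(\epsilon-\omega/4)/(1-\omega)\le\epsilon$. It satisfies Model F with $p_{\min}=1/M$.

Proposition 3 and (2) give $\mathcal U$, the policy, and the bound on $\rho$. By (9),
$$\mathrm P(\tilde z\in\mathcal U)\ge(1-4\epsilon)(1-\epsilon/25)-2N/M\ge1-5\epsilon .$$
The Kolmogorov distances between the marginals of $P$ and those of $\tilde z$ sum to at most $N/M-\ln(1-4\epsilon)\le5\epsilon$. ■

## 6 Forward and Backward Deviations without Independence

Let $\mathbb F$ be the family of random vectors $\tilde v$ that satisfy
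$$\mathrm E\exp(\theta'\tilde v)\le\exp(\|\theta\|_2^2/2)\qquad\forall\theta\in\Re^N .$$
In the terminology of [10], every $\theta'\tilde v$ has mean zero and forward deviation at most $\|\theta\|_2$. The family contains all vectors with independent centered components whose forward and backward deviations are at most one. It also contains vectors whose future is highly predictable from their past.

Since the standard Gaussian vector belongs to $\mathbb F$, protecting against $\mathbb F$ is at least as demanding as the Gaussian problem. The next theorem bounds the difference.

**Theorem 2** *Let $\tilde z$ be standard Gaussian, let $0<\epsilon\le0.001$, and let $x$ be feasible in (1). There are a polytope $\mathcal U=-\mathcal U$ with*
$$\mathrm P(\tilde v\in\mathcal U)\ge1-\epsilon\qquad\forall\tilde v\in\mathbb F,$$
*and a policy that is feasible throughout $\mathcal U/\rho$, where $\rho\le C\min\{T,\ln(N/\epsilon)\}$.*

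We use two known results.

- Van Handel [24, Theorem 1.1] shows that there is a universal constant $c$ such that $\tilde v\preceq c\tilde z$ whenever $\tilde v$ is centered and $\mathrm P(|\theta'\tilde v|>t)\le2e^{-t^2/2}$ for all unit $\theta$ and $t\ge0$. This covers $\mathbb F$.
- Borell's lemma [9] states that a symmetric convex set $\mathcal W$ with $\mathrm P(\tilde z\notin\mathcal W)=\delta<1$ satisfies $\mathrm P(\tilde z\notin t\mathcal W)\le\delta\,(\delta/(1-\delta))^{(t-1)/2}$ for $t\ge1$.

**Proof :** Let $n=\lceil16N^2/\epsilon^2\rceil$. Write $\tilde z_j=\sum_{i=1}^n\tilde a_{ji}\tilde r_{ji}$, where the $\tilde r_{ji}$ are random signs, the $\sqrt n\,\tilde a_{ji}$ are absolute values of standard Gaussians, and all are independent.

The sum $\sum_i\tilde a_{ji}$ has mean $\sqrt{2n/\pi}$ and variance at most one. By Chebyshev's inequality, all $N$ sums exceed $\sqrt n/2$ with probability at least 0.95. We can therefore fix magnitudes $a_{ji}$ such that $s_j=\sum_ia_{ji}\ge\sqrt n/2$ for all $j$ and the conditional failure probability is at most $1.1\epsilon$.

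Regard the $Nn$ signs as the primitive uncertainties, with $\tilde r_{ji}$ revealed at the stage of $\tilde z_j$. Model F holds with $p_{\min}=1/2$ and risk $1.1\epsilon$. Proposition 3 gives a polytope $\mathcal U'\subset\Re^{Nn}$ and a policy feasible on $\mathcal U'/\rho'$, where $\rho'\le C\min\{T,\ln(N/\epsilon)\}$.

Define $\iota(z)_{ji}=z_j/s_j$. This map is nonanticipative and satisfies $\sum_ia_{ji}\iota(z)_{ji}=z_j$. Composing with it gives a policy for the original problem that is feasible on $\mathcal W/(2\rho')$, where $\mathcal W=\{z:\iota(z/2)\in\mathcal U'\}$.

Let $\tilde S_j=n^{-1/2}\sum_i\tilde r_{ji}$. The vector $\iota(\tilde S/2)$ is obtained from $\mathrm E[\tilde r\mid\tilde S]$ by multiplying its $j$th group of coordinates by $\sqrt n/(2s_j)\le1$. These groups are independent and centered, so $\iota(\tilde S/2)\preceq\tilde r$. It follows that $\mathrm P(\tilde S\notin\mathcal W)\le\epsilon/20$.

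Put $\mathcal W_0=\mathcal W\cap(-\mathcal W)$. By the Berry–Esseen theorem, $\tilde S_j$ is within Kolmogorov distance $n^{-1/2}$ of $\tilde z_j$. Symmetry and (9) give
$$\mathrm P(\tilde z\notin\mathcal W_0)\le\epsilon/10+2N/\sqrt n\le\epsilon .$$

Let $\|\cdot\|$ be the norm with unit ball $\mathcal W_0$. Integrating Borell's bound gives $\mathrm E(\|\tilde z\|-1)^+\le\epsilon$. For $\tilde v\in\mathbb F$, van Handel's theorem then gives
$$\mathrm P(\|\tilde v\|>2c)\le\mathrm E(\|\tilde v\|/c-1)^+\le\epsilon .$$
Take $\mathcal U=2c\,\mathcal W_0$ and $\rho=4c\rho'$. ■

## 7 Limits of Convex Uncertainty Sets

An average of several dependent copies of $\tilde z$ is less variable than $\tilde z$ in convex order. It also lies in any convex set that contains all the copies. We show that such an average can nevertheless be much harder to serve. Both examples are large linear problems with uncertain right-hand sides.

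We use the following device. Suppose that the input has finite support and that a policy is feasible on a nonempty subset $E$ of it. Follow the input as long as its past agrees with that of some point of $E$. From the first stage at which this fails, follow a fixed point of $E$ that has the last agreeing past. This map is nonanticipative, takes values in $E$, and is the identity on $E$. Composing the policy with it gives the *completed policy*. Its decisions are always feasible for some scenario, and for the true one on $E$.

### 7.1 Symmetric distributions

**Theorem 3** *Fix a symmetric distribution with variance one and mean absolute value $m$. For every integer $B\ge1$ and every $\epsilon>0$, there is a linear problem with independent uncertainties of this distribution and $T\le(400B^8)^{65B^4}$ stages such that:*

**(a)** *Some policy is feasible with probability at least $1-\epsilon$.*

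**(b)** *There is an average $\tilde v$ of six copies of $\tilde z$ such that, for $1\le\rho\le mB/12$, no policy is feasible at $\tilde v/\rho$ with probability 0.6 or more. In particular, no policy is feasible throughout $\mathcal U/\rho$ for a convex $\mathcal U$ with $\mathrm P(\tilde z\in\mathcal U)\ge0.95$.*

Thus a factor of order $m(\ln T/\ln\ln T)^{1/4}$ can be necessary. In the Gaussian case $\tilde v\in\mathbb F$, so the factor in Theorem 2 cannot be made constant even if one gives up the uncertainty set. The idea of repeatedly offering many items and keeping two comes from the survival game of Kierstead and Konjevod [17]. The graphs below are randomly twisted hypercubes [2].

**Proof :** Put $k=400B^8$, $d=2^k$ and $J=65B^4$.

*A random procedure.* A *unit* is a list of *items*. Procedure $\mathcal P_\ell$ receives $D_\ell$ disjoint units of equal length. It returns two of them and permanently discards the others. Procedure $\mathcal P_0$ has $D_0=2$ and returns its input.

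For $\ell\ge1$ we set $D_\ell=D_{\ell-1}^k$. Procedure $\mathcal P_\ell$ starts with each unit in a cluster of its own and performs $k$ rounds of the following steps.

1. The units of each cluster are concatenated in a uniformly random order, so that the cluster becomes one long unit.
2. The list of clusters is cut into groups of size $D_{\ell-1}$, and $\mathcal P_{\ell-1}$ is called on all groups in parallel.
3. The two clusters returned by a call are merged. Units with the same rank in their two random orders are joined by an edge.

One cluster of $d$ units remains, and its edges form a $k$-regular graph $H$. The procedure now uses one stage to issue, for each position $i$, a *probe*, which is the list of the $i$th items of the $d$ units. After that stage it chooses a uniform edge of $H$, specified by its round, merger and rank, and returns the two endpoints.

All random choices are independent. Those of a call refer only to places in its input list, and not to the items occupying them. We run $\mathcal P_J$ on units of length one. The number of stages obeys $T_\ell=kT_{\ell-1}+1$ with $T_0=0$, so $T\le k^J$. The schedule of probes is deterministic, although their contents are random.

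*The graph $H$.* Let $\operatorname{Av}$ denote an arithmetic average, and define
$$\Delta(H)=\max_{\eta\in\{-1,1\}^d}\Big[\big(\operatorname{Av}_a\eta_a\big)^2-\operatorname{Av}_{ab\in H}\,\eta_a\eta_b\Big].$$
We claim that $\mathrm E\Delta(H)\le5/\sqrt k$.

Given which clusters are merged, the matchings in $H$ are independent uniform bijections. Fix $\eta$. Let $q_i$ be the average squared mean of $\eta$ over the $d/2^i$ clusters of round $i$ that make up the final cluster. The expected average of $\eta_a\eta_b$ over the edges of round $i$ is $q_i-(q_{i-1}-q_i)$. Since $q_i\ge(\operatorname{Av}_a\eta_a)^2$ and $q_0=1$, the expected average over $H$ is at least $(\operatorname{Av}_a\eta_a)^2-1/k$.

For a matching between clusters of size $s$, the sum of $\eta_a\eta_b$ is a constant plus twice the sum of at most $s$ signs sampled without replacement. By Hoeffding [15], its centered moment generating function at $\lambda$ is at most $\exp(2\lambda^2s)$. There are $kd/2$ edges in all. Hence the average over $H$ falls $4/\sqrt k$ below its mean with probability at most $e^{-d}$. A union bound over $\eta$, together with $\Delta\le2$, proves the claim.

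*The problem.* Let $n$ be large. For each $\nu\le n$, each probe $u$ and each $a\le d$, an uncertainty $\tilde z_{\nu ua}$ is revealed at the stage of $u$. At that stage we choose
$$(\zeta_{\nu u},Y_{\nu u})\in\operatorname{conv}\big\{\big(g,(g_ag_b)_{a<b}\big):g\in\{-1,1\}^d\big\}.$$
The constraints are

$$\operatorname{Av}_\nu|z_{\nu ua}-B\zeta_{\nu ua}|\le\frac1B,\qquad\operatorname{Av}_\nu\Big|\sum_{\ell=1}^JY_{\nu u_\ell a_\ell b_\ell}\Big|\le\frac{2\sqrt J}{B^2}. \tag{10}$$

The first is imposed for all $u$ and $a$. The second is imposed for all probes $u_1,\dots,u_J$ at distinct stages and all pairs $a_\ell<b_\ell$. These constraints are polyhedral.

Take $\zeta$ to be $z/B$ truncated to $[-1,1]$, and $Y_{ab}=\zeta_a\zeta_b$. The expectations of the left sides in (10) are at most $1/(4B)$ and $\sqrt J/B^2$. The law of large numbers proves (a).

*The vector $\tilde v$.* Run the procedure once, for all $\nu$ together. For each $\nu$, give every item and every probe an independent random sign. Let $\sigma_{\nu ua}$ be the product of the signs of $u$ and of its $a$th item. With an independent copy $\tilde z'$ of $\tilde z$, put
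$$\tilde v_{\nu ua}=\sigma_{\nu ua}|\tilde z'_{\nu ua}|/3 .$$

Each probe has two items that its call returns and $d-2$ that its call discards. Split the coordinates into three classes: the first returned item, the second returned item, and the discarded items. Given the run, the signs $\sigma$ within each class are independent and uniform. In the first two classes each probe occurs once, and in the third each item occurs at most once.

Restrict $3\tilde v$ to one class, and fill the other coordinates once with an independent sample and once with its negative. This gives six copies of $\tilde z$ whose average is $\tilde v$. In particular, a convex set of probability 0.95 contains $\tilde v$ with probability at least 0.7.

*Proof of (b).* Suppose that a policy is feasible at $\tilde v/\rho$ with probability at least 0.6. For large $n$, we can fix $\tilde z'$ so that this probability is still at least $1/2$ and $\operatorname{Av}_\nu|z'_{\nu ua}|\ge m/2$ for all $u,a$. The input now has finite support, and we pass to the completed policy.

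On the event that the original policy is feasible, the first constraint in (10) gives, for every probe $u$,

$$\operatorname{Av}_{\nu,a}\,\sigma_{\nu ua}\zeta_{\nu ua}\ge\frac1B\Big(\frac m{6\rho}-\frac1B\Big)\ge\frac1{B^2}. \tag{11}$$

Consider the two items returned by $\mathcal P_J$. Their edge was created by a call of $\mathcal P_{J-1}$, in whose returned units they occupy the same position. Continuing downward, we find for each $\ell$ a call of $\mathcal P_\ell$ and a probe $u_\ell$ of that call which contains both items. They occupy the endpoints $a_\ell,b_\ell$ of the edge chosen by the call. These probes belong to distinct stages.

Whether a given probe is $u_\ell$ depends only on choices made outside its call and the subcalls of that call. The decisions for the probe are made before the call chooses its edge. Hence, given $u_\ell$, its graph, its signs and its decisions, the edge $a_\ell b_\ell$ is uniform. The graph itself has the distribution considered above.

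By Jensen's inequality, every feasible $(\zeta,Y)$ and every sign vector $\sigma$ satisfy
$$\operatorname{Av}_{ab\in H}\,\sigma_a\sigma_bY_{ab}\ge(\operatorname{Av}_a\sigma_a\zeta_a)^2-\Delta(H).$$
Average over $\nu$ and use (11), which holds with probability at least $1/2$. We obtain
$$\mathrm E\operatorname{Av}_\nu\,\sigma_{\nu u_\ell a_\ell}\sigma_{\nu u_\ell b_\ell}Y_{\nu u_\ell a_\ell b_\ell}\ge\frac1{2B^4}-\frac5{\sqrt k}=\frac1{4B^4}.$$

The product $\sigma_{\nu u_\ell a_\ell}\sigma_{\nu u_\ell b_\ell}$ is the product of the signs of the two final items, so it does not depend on $\ell$. Summing over $\ell$ and using the second constraint in (10) gives $J/(4B^4)\le2\sqrt J/B^2$. This means that $J\le64B^4$, a contradiction. ■

### 7.2 Skewed distributions

With rare events, the factor $T$ in Theorem 1 is attained. The construction adapts the lower bound for on-line coloring of trees (see Gyárfás and Lehel [14]).

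**Theorem 4** *For every $T\ge2$ and $0<\epsilon\le0.001$, there is a $T$-stage linear problem with $N\le\exp(CT^2\ln T)\ln(1/\epsilon)$ independent Bernoulli uncertainties such that:*

**(a)** *Some policy is feasible with probability at least $1-\epsilon$.*

**(b)** *If $\mathcal U$ is convex, $\mathrm P(\tilde z\in\mathcal U)\ge0.95$, $\mu\ge0$, $\rho\ge1$, and some policy is feasible throughout $\mu+(\mathcal U-\mu)/\rho$, then $\rho\ge T/12$.*

**Proof :** *The problem.* Take a complete $T$-ary tree with leaves at level 1 and root at level $T$. Let $k=2T^3$. A *symbol* is a vector of $1+T^2$ keys in $\mathbb Z_k$: one *own key*, and one key for each pair $(c,s)$ with $c,s\le T$. Let $q$ be the number of symbols.

In each of $n$ copies of the tree, each vertex $w$ has an array of Bernoulli$(1/q)$ uncertainties indexed by the symbols. The array is revealed at the stage equal to the level of $w$.

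Suppose that $u$ lies at level $s$ in the subtree of the $c$th child of $w$. We say that $w$ and $u$ *collide* in a copy if their arrays contain ones at two symbols such that key $(c,s)$ of the first equals the own key of the second. This has probability at most $1/k$.

Let $A$ be the set of scenarios in which each such pair collides in at most $2n/k$ copies. By Hoeffding's inequality, $n=\lceil k^2\ln(T^{2T}/\epsilon)\rceil$ gives $\mathrm P(\tilde z\in A)\ge1-\epsilon$. The bound on $N$ follows.

The decision at stage $t$ is a distribution on the $t$-stage histories of scenarios in $A$. It must extend the distribution chosen at stage $t-1$ and have mean $z^{[t]}$. These constraints are linear, and point masses prove (a). A policy that is feasible on a set is exactly a kernel on that set, supported on $A$ and with mean $z$.

*The input.* Each internal vertex chooses one child uniformly as its *heir*, using the same choice in all copies. The *chain* of a vertex consists of the vertex, its heir, the heir of its heir, and so on. Join $w$ to every vertex in the chains of its children other than its heir. Each vertex then has at most one neighbor at a higher level. The graph is therefore a forest, and we color it properly with two colors.

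In each copy, give each vertex a random symbol. All keys are independent and uniform, except that along each edge the corresponding key $(c,s)$ of the higher vertex equals the own key of the lower vertex. Given the heirs, the symbols within a color class are independent and uniform.

For each vertex, sample an array. If it is nonzero, translate it so that a uniformly chosen one in it lands on the symbol of the vertex. Let $\tilde b$ collect these arrays, let $\tilde b'$ be an independent copy of $\tilde z$, and put $\tilde v=(\tilde b+\tilde b')/2$.

Taking $\tilde b$ on one color class and $\tilde b'$ on the other gives a copy of $\tilde z$. Thus $\tilde v$ is an average of two copies, and $\mathrm P(\tilde v\in\mathcal U)\ge0.9$. Its first $t$ blocks do not depend on the heirs chosen above level $t$.

*Counting.* Apply the completed policy to $\mu+(\tilde v-\mu)/\rho$, and draw a scenario in $A$ from it stage by stage. In a uniformly chosen copy, call a vertex *active* if this scenario has a one at the symbol of the vertex.

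Let $w_1,\dots,w_T$ be the chain of the root. With probability at least $0.9-1/e>1/2$, we have $\tilde v\in\mathcal U$ and the array sampled for $w_t$ is nonzero. In that case $w_t$ is active with conditional probability at least $1/(2\rho)$. The expected number of active vertices in the chain is therefore at least $T/(4\rho)$.

Every active $w_t$ other than the lowest satisfies one of two conditions.

- It has an active lower neighbor. There are at most $T^2$ lower neighbors, and active neighbors collide. By the definition of $A$, this has probability at most $2T^2/k=1/T$.
- Its heir is its only child whose chain contains an active vertex. Activity below level $t$ is independent of the heirs chosen at levels $t$ and above. This has probability at most $1/T$.

The expected number of active vertices in the chain is thus at most 3, and $\rho\ge T/12$. ■

## 8 Conclusions

Under independence and at risk levels up to 0.001, convex uncertainty sets reproduce every convex multistage chance constraint up to a polylogarithmic change of scale and a constant factor in risk. For Gaussian uncertainties, the resulting policy also protects against all dependent distributions that obey the same deviation bounds. A loss is unavoidable, and it comes entirely from nonanticipativity.

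The worst case order in $T$ is linear. For fixed $\epsilon$, our bounds in $N$ are $\sqrt{\ln N/\ln\ln N}$ from below and $\ln^2N$ from above, and we have not closed this gap. In the Gaussian case, the order between Theorems 2 and 3 also remains open. We have not optimized the constants, which are large, and it would be useful to identify classes of problems for which the uncertainty set can be computed.
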